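# Escape Sensing Games with Two Orderings: Simultaneous Play Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Escape Sensing Game, Blue orders a convoy of targets that passes a line of sensors owned by Red. Boehmer, Han, Xu and Tambe proposed, and left open, a variant in which the sensors act greedily and Red orders them. We determine its complexity in the basic case where every target has value one and every sensor senses at most once. The game is then greedy matching in an unweighted bipartite graph, with each player ordering one side.

If Blue reveals its ordering first, the game is solvable in polynomial time. If Red does, it is $\Sigma_2^p$-complete, which settles the complexity of max-min greedy matching. Our main result is that under simultaneous play, deciding whether the mixed value reaches a given threshold is EXP-complete. Thus, unconditionally, no deterministic polynomial-time algorithm computes the value. On $N$-vertex graphs and for every fixed $\alpha>0$, approximating the value is EXP-hard at additive error $2^{-N^\alpha}$ and $\mathrm{P^{NP}}$-hard at additive error $N^{1-\alpha}$.

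## 1 Introduction

Game-theoretic security systems rely on randomization to keep an opponent guessing [17]. Although the defender typically has exponentially many pure strategies, randomization adds little difficulty in the standard zero-sum models. Xu [19] showed that equilibrium computation there is polynomially equivalent to the defender's best response problem, and that optimal strategies with small support exist. We show that both properties fail when the players choose *arrangements* instead of allocations (the first one unless $\mathrm{EXP}=\mathrm{P^{NP}}$).

Boehmer et al. [2] introduced *Escape Sensing Games* (ESGs) to study such arrangements. Blue sends targets through a channel in an order of its choice, and Red tries to sense them with sensors that must recharge after each use. They proved NP-hardness both for centrally controlled sensors and for greedy sensors in fixed positions. In their conclusion they proposed letting Red order the greedy sensors, since this makes it meaningful for Red to move first or for both players to move at once. We call this the *two-order ESG*.

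The game also matters outside security. With unit values and no recharging, it is the game between the Ranking algorithm for online matching [12] and its adversary, played on a known graph. Red picks the priorities and Blue picks the arrival order.

### 1.1 Our Contribution

For unit values and no recharging, we classify all three orders of play.

| Order of play | Complexity | Result |
|---|---|---|
| Blue reveals an ordering, Red responds | polynomial time | Proposition 3 |
| Red reveals an ordering, Blue responds | $\Sigma_2^p$-complete | Theorem 4 |
| Simultaneous, or commitment to a mixed strategy | EXP-complete | Theorem 5 |

The first row is a simple observation. The second settles the complexity of the max-min greedy matching problem of Eden, Feige and Feldman [6]. The third is our main result, and it gives an exponential time lower bound without any unproven assumption.

We also show that both players may need exponentially many orderings in their supports. Unless $\mathrm{EXP}=\mathrm{PSPACE}$, optimal strategies cannot always be sampled by polynomial-size circuits. Finally, even very coarse approximation of the value is $\mathrm{P^{NP}}$-hard (Theorem 11), which is close to the general $\mathrm{ZPP^{NP}}$ upper bound of [9].

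The difficulty is that the game has no weights, no chance moves and no forbidden orderings. A reduction cannot tell either player how to order a gadget. Our main tool is a *lottery*: a subgraph in which the players' own equilibrium randomization makes a target appear with a prescribed probability, which may be exponentially small. Lotteries create incentives at widely separated scales. We use the large scales to enforce the intended orderings and the small ones to test a computation.

## 2 Two-Order Escape Sensing Games: The Model

An instance is a bipartite graph $G$ on a set $T$ of targets and a set $S$ of sensors, with $N=|T|+|S|$. An edge means that the sensor is capable of sensing the target. We write $\Gamma(t)$ for the set of neighbors of $t$.

Blue picks an ordering $\sigma$ of $T$ and Red picks an ordering $\pi$ of $S$. Targets are processed in the order $\sigma$. Each target *takes* its $\pi$-first free neighbor, which senses it and is *busy* from then on. A target with no free neighbor *escapes*. A sensor that is never taken is *idle*. Blue maximizes, and Red minimizes, the number $u(\sigma,\pi)$ of escaping targets.

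This is the greedy sensing process of [2] with unit values and recharging time $\tau=\infty$. The same matching results if we process the sensors in the order $\pi$ and let each sense its $\sigma$-first remaining neighbor.

**Objectives and equilibrium.** The two sequential games have values $\max_\sigma\min_\pi u$ and $\min_\pi\max_\sigma u$. The simultaneous game has value
$$\operatorname{val}(G)=\min_\nu\max_\sigma\ \mathbb E_{\pi\sim\nu}\,u(\sigma,\pi),$$
where $\nu$ ranges over distributions on sensor orderings. By the minimax theorem, this is also the Stackelberg value when either player commits to a mixed strategy.

Given $G$ and a rational number $v$, **Red Leader Value** asks whether $\min_\pi\max_\sigma u\le v$, and **Simultaneous Value** asks whether $\operatorname{val}(G)\ge v$. The first problem is in $\Sigma_2^p$ by its form. The second is in EXP, since we can write down the payoff matrix and solve a linear program. Both memberships also hold when rational target values and a recharging time are part of the input, so our completeness results extend to that model.

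**Two basic facts.** We use the following standard properties of greedy matching.

**Lemma 1 (monotonicity).** *Fix $\pi$, and process the same target from two busy sets $B\subseteq B'$. The inclusion still holds afterwards. If the target escapes from $B$, it escapes from $B'$.*

*Proof.* If the target takes $s$ from $B$, then either $s\in B'$ or $s$ is also its first free neighbor from $B'$. The second claim is immediate. ∎

**Lemma 2 (steering).** *Fix $\pi$, and assign some targets to distinct adjacent sensors. There is an ordering $\sigma$ under which each of these targets takes its assigned sensor or an earlier one. Under this ordering, a sensor is idle if all its neighbors are assigned to sensors before it.*

*Proof.* Send the assigned targets first, in the order of their assigned sensors. By induction, when a target arrives, only sensors before its assigned sensor are busy. ∎

## 3 Related Work

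**Computational game theory for security.** Boehmer et al. [2] proved that Blue's best response to a fixed sensor ordering is NP-hard in exactly our setting. Equilibrium computation is also NP-hard in layered graph security games [3]. Some ordering games are tractable because their payoffs are bilinear in a few marginals [11]. EXP-completeness is known for sabotage games that last many rounds [13]. In our game, each player moves once.

**Greedy matching.** A uniformly random sensor ordering matches, in expectation, a $1-1/e$ fraction of the maximum against any fixed arrival order [12]. Bei, Tang and Wu [1] recently showed that it also beats $1/2$ for unweighted reusable resources. Eden et al. [6] showed that, on graphs with a perfect matching, some deterministic ordering guarantees a fraction above $0.51$. Chan, Tang and Xue [4] studied hardness for the responding player. To our knowledge, the complexity of the optimal guarantee on a given graph was open for both deterministic and randomized orderings. Our gadgets start from the six-cycle example of Cohen-Addad et al. [5] and its blow-up in [6].

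**Succinct zero-sum games.** Computing the value is EXP-complete when payoffs are given by an arbitrary circuit [8] or Boolean formula [10]. For circuit games with bounded payoffs, Fortnow et al. [9] showed that inverse-polynomial additive approximation is possible in $\mathrm{ZPP^{NP}}$. In these models a reduction can program the payoff function directly, whereas ours is always the outcome of a greedy matching. Our encoding of computations in Appendix A adapts the low-degree curve technique of Feige and Kilian [7] and the linearization of Shen [14]. We claim no novelty for these techniques.

## 4 The Algorithmics of Sequential Play

### 4.1 Computing Red's Best Response

**Proposition 3.** *For every $\sigma$, $\min_\pi u(\sigma,\pi)$ equals $|T|$ minus the size of a maximum matching. A best response is computable in polynomial time.*

*Proof.* The sensed pairs form a matching, so Red can do no better. Conversely, apply Lemma 2 to a maximum matching, with targets and sensors exchanged. Every sensor of that matching then senses some target. ∎

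### 4.2 Solving the Game with Red as Leader

When Red leads, it could try to disrupt a reduction by moving the sensors that check Blue's choices to the front. The following construction makes this too expensive.

**Theorem 4.** *Red Leader Value is $\Sigma_2^p$-complete, even on graphs with a perfect matching.*

*Proof.* We reduce from the following $\Sigma_2^p$-complete problem [16, 18]. Given a 3-CNF formula $\varphi$ and a subset $Y$ of its variables, is there an assignment to $Y$ with no satisfying extension? We may assume that $Y$ and the clause set are nonempty. Let $q$ be $|Y|$ plus the number of clauses.

The number of escaping targets is the number of idle sensors plus $|T|-|S|$, so we count idle sensors.

**Construction.** We create a *checker* for every variable in $Y$. We also create one for every pair consisting of a clause and an assignment to its variables that satisfies it. Let $H\ge2$ be the number of checkers, and set $D=3q$ and $K=HD$.

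For each variable $v$ of $\varphi$, we add a gadget consisting of:

- sensor classes $S_{v,c}$ of size $2K$, for $c\in\mathbb Z_3$;
- target classes $T_{v,c}$ of size $3K-D$, for $c\in\mathbb Z_3$;
- two further target sets $P_v$ and $W_v$, each of size $D$.

A sensor in $S_{v,c}$ is adjacent to all targets of the gadget except those in $T_{v,c}$. The gadget thus has $6K$ sensors, each of degree $6K$.

A checker has $D$ sensors and $D-1$ private targets, which are adjacent to exactly these sensors. Each checker sensor carries a partial assignment. In a clause checker, all sensors carry the assignment that defines the checker. In the checker for $v\in Y$, at least one sensor carries $v=0$, at least one carries $v=1$, and all carry one of the two. For each entry $v=b$ of its assignment, a sensor is adjacent to $W_v$ and to both classes $T_{v,c}$ with $c\ne b$.

We claim that the answer is yes if and only if Red can guarantee fewer than $q$ idle sensors.

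**Proof of correctness: forward direction.** Suppose that $y$ has no satisfying extension. Red places all variable gadget sensors before all checker sensors. In the checker for $v\in Y$, it places a sensor carrying $v=y_v$ last. Fix any $\sigma$.

No variable gadget sensor is idle, since it has $6K$ neighbors and at most $6K-1$ earlier sensors can sense them. Of the $9K-D$ targets in the gadget for $v$, at most $6K+HD$ are sensed. Hence at least $(2H-1)D>2D$ escape, and one of these lies in some $T_{v,c}$. Set $z_v=c$ for such a class.

An idle sensor has no escaping neighbor. Therefore the assignment carried by an idle checker sensor agrees with $z$. Moreover, only the last sensor of a checker can be idle, because all $D-1$ private targets must be sensed before it.

So there is at most one idle sensor per clause and one per variable of $Y$. If there were $q$, then $z$, with each value $2$ replaced by $0$, would be a satisfying extension of $y$.

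**Proof of correctness: backward direction.** Suppose that every assignment to $Y$ has a satisfying extension, and fix $\pi$. Call the last $D$ sensors of a variable gadget its *tail* and the other $6K-D$ its *head*.

For every $c$, the head of $v$ has a perfect matching with $T_{v,c+1}\cup T_{v,c+2}\cup P_v$. Indeed, since $2K\le3K-D$, we can match its sensors of class $c+1$ into $T_{v,c+2}$ and those of class $c+2$ into $T_{v,c+1}$. Its sensors of class $c$ are adjacent to all the targets that remain. The same holds with $W_v$ in place of $P_v$.

*Case 1: for some $v$, all sensors of a checker involving $v$ precede the entire tail of $v$.* Assign $W_v$ to these $D$ sensors. Choose a class $c$ with at least $D/3=q$ sensors in the tail, and assign $T_{v,c+1}\cup T_{v,c+2}\cup P_v$ to the head. By Lemma 2, Blue can make these $q$ tail sensors idle.

*Case 2: otherwise.* The last sensor of each checker now follows the heads of all variables involved in that checker. Let $y$ be the assignment carried by the last sensors of the checkers for $Y$, and let $z$ be a satisfying extension. For each $v$, assign $W_v$ and both classes $T_{v,c}$ with $c\ne z_v$ to the head of $v$. In each checker, assign the private targets to the first $D-1$ sensors. In $q$ checkers, the last sensor agrees with $z$. By Lemma 2, Blue can make all $q$ of these sensors idle.

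**Obtaining a perfect matching.** All sensors can be matched. Match $S_{v,c}$ into $T_{v,c+1}$, which leaves $K-D\ge H$ targets in every class. Then match each checker to its private targets and one remaining class target.

Now add $|T|-|S|$ sensors adjacent to every target. The resulting graph has a perfect matching, and the new sensors are never idle. Red places them last in the forward direction, and the backward direction is unchanged. ∎

## 5 The Algorithmics of Simultaneous Play

**Theorem 5.** *Simultaneous Value is EXP-complete. For every fixed $\alpha>0$, it is EXP-hard to approximate $\operatorname{val}(G)$ within additive error $2^{-N^\alpha}$. Both statements hold even if $G$ has a matching that covers all targets.*

On these instances, coordinated sensors would sense every target. The value therefore measures exactly what Red loses through lack of coordination.

We first simulate chance moves, then simulate weighted payoffs, and finally give the reduction.

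### 5.1 Simulating Chance

In a *random-target game*, each target $t$ is present independently with probability $3^{-k_t}$, where the integer $k_t\ge0$ is written in unary. The players choose their orderings without seeing which targets are present. Blue's payoff is the expected number of present targets that escape.

A *hexagon* has targets $t_c$ and sensors $s_c$ for $c\in\mathbb Z_3$, where $t_c$ is adjacent to $s_{c'}$ exactly if $c\ne c'$. We call a hexagon *aligned* if its last target and its last sensor have the same index.

In an isolated hexagon, the first two targets are always sensed, and the last one escapes exactly if the hexagon is aligned. To see this, let $t_c$ be last. It escapes exactly if neither earlier target takes $s_c$. Each earlier target is adjacent to $s_c$ and to one other sensor, and these other sensors are distinct. Thus neither takes $s_c$ exactly if $s_c$ is last.

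For $k_t=k\ge1$, the *lottery* for $t$ consists of $k$ new hexagons and $k-1$ new *buffer* sensors. Each of its $3k$ targets is also adjacent to all its buffers and to all of $\Gamma(t)$.

**Lemma 6.** *Replacing every target with $k_t\ge1$ by its lottery turns a random-target game into a two-order ESG with the same value.*

*Proof.* **Red's guarantee.** Red places all hexagon sensors first, ordering each hexagon uniformly and independently. The buffers come next. The original sensors come last, in an independent ordering drawn from an optimal strategy of the random-target game.

Fix an ordering of Blue. Each hexagon runs as in isolation, so it passes its last target on to later sensors exactly if it is aligned. These events are independent and have probability $1/3$. The buffers of a lottery absorb the first $k_t-1$ targets passed on.

Hence a target of the lottery for $t$ reaches the original sensors exactly if all $k_t$ hexagons are aligned. In that case only the lottery's last target does so, and it behaves like $t$. This reproduces the random-target game against a fixed ordering of Blue.

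**Blue's guarantee.** Blue draws $\sigma$ from an optimal strategy of the random-target game. In place of each replaced target it sends the targets of its lottery consecutively, ordering each hexagon uniformly and independently.

Fix any ordering of Red, and let $\pi$ be its restriction to the original sensors. Declare $t$ present if all its hexagons are aligned. These events have the required probabilities and are independent of each other and of $\sigma$.

Suppose that a replaced target $t$ is present. In each of its hexagons, some target is not sensed by a hexagon sensor. Otherwise each of the three targets would take its first free hexagon neighbor, and the run would coincide with the isolated run, in which one escapes. There are only $k_t-1$ buffers, so some target of the lottery is not sensed by any new sensor. The first such target behaves like $t$: it takes the first free sensor of $\Gamma(t)$, or escapes if there is none.

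All other lottery targets can only make more original sensors busy. By Lemma 1 and induction along $\sigma$, the set of busy original sensors always contains the busy set of the random-target game under $(\sigma,\pi)$. Every escape in that game therefore yields a distinct escape here. ∎

### 5.2 Simulating Weighted Payoffs

A *bounty game* has sensors and random targets as above. We call its targets *decoys*. It also has a list of $H\ge1$ *bounties* $(\Gamma_h,w_h)$. Here $\Gamma_h$ is a set of sensors and $w_h\le1$ is a power of $1/3$, with the exponent written in unary. Blue's payoff $U(\sigma,\pi)$ is the expected total weight of the bounties whose sensors are all busy at the end.

We require *slack*: a decoy that shares neighbors with $j$ other decoys has at least $j+2$ neighbors.

**Lemma 7.** *Consider a bounty game with value $U^*$ and a rational $\kappa\in(0,1)$. Let $n$ be the number of decoys plus $H$, and let $\eta$ be the largest power of $1/3$ with $\eta\le\kappa/(nH^2)$. In polynomial time we can construct a two-order ESG $G$ that has a matching covering all targets and satisfies*
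$$|\operatorname{val}(G)/\eta-U^*|\le\kappa .$$

*Proof.* Form a random-target game by adding, for each bounty, a *probe* target with neighborhood $\Gamma_h$ and presence probability $\eta w_h$. If at most one probe is present, slack ensures that no decoy escapes.

Suppose that only probe $h$ is present. It escapes only if $\Gamma_h$ is busy at the end of the run without probes. The converse holds when the probes are ordered last.

The probability that $h$ is the only probe present lies between $\eta w_h(1-\eta H)$ and $\eta w_h$. Two or more probes are present with probability at most $(\eta H)^2$, and at most $n$ targets escape.

Thus every pair of orderings gives Blue at most $\eta U+n(\eta H)^2$, where $U$ is evaluated on the induced ordering of the decoys. By sending the probes last, Blue gets at least $\eta(1-\eta H)U\ge\eta U-(\eta H)^2$. The value is therefore within $\eta\kappa$ of $\eta U^*$.

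Now apply Lemma 6. In the resulting graph, the hexagons have perfect matchings, and slack lets us match the always-present decoys greedily. ∎

### 5.3 Computing the Value

We reduce from a promise problem that we call **Uniform Blocks**. Its input is a CNF formula $\varphi$ on variables $1,\dots,p$, five disjoint blocks $I_1,\dots,I_5$ of $\ell\ge2$ variables each, and a rational $\delta\in(0,1)$.

For a distribution $\mu$ on $\{0,1\}^p$, let $\mu_j$ be its marginal on $I_j$. Let $\mathbf u$ be the uniform distribution on $\{0,1\}^\ell$, and define
$$\Delta(\mu)=\Pr_{y\sim\mu}[y\text{ violates }\varphi]+\sum_{j=1}^5\|\mu_j-\mathbf u\|_2^2 .$$
In a yes-instance, $\Delta(\mu)=0$ for some $\mu$. In a no-instance, $\Delta(\mu)\ge\delta$ for all $\mu$. Appendix A proves the following.

**Lemma 8.** *Uniform Blocks is EXP-hard.*

In our reduction, Red's ordering encodes an assignment and Blue's ordering encodes a guess for each block. Red is penalized for violating $\varphi$ and for being predictable.

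*Proof of Theorem 5.* Take an instance of Uniform Blocks with $M$ clauses, none of them tautological, and let $I=I_1\cup\dots\cup I_5$. Let $\varepsilon$ be the largest power of $1/3$ with $\varepsilon\le1/9$ and $Mp\varepsilon^2\le\delta/8$. Set $\theta=\varepsilon^{2\ell}$.

**Construction.** We build a bounty game. Each variable $i$ has a gadget with six sensors. Giving a sensor *price* $j$ means placing $j$ bounties of weight one on that single sensor.

| Sensors | $a_i$ | $r_{i,0},\ r_{i,1}$ | $e_i$ | $c_i,\ c_i'$ |
|---|---|---|---|---|
| Price | 0 | 1 | 2 | 3 |

Every gadget has an always-present decoy $f_i$. If $i\in I$, it also has decoys $d_{i,0}$ and $d_{i,1}$, each present with probability $\varepsilon$. Their neighborhoods are
$$\Gamma(f_i)=\{r_{i,0},r_{i,1},c_i,c_i'\},\qquad \Gamma(d_{i,b})=\{a_i,r_{i,b},e_i,c_i\}.$$
Slack holds because each decoy has four neighbors and each gadget has at most three decoys.

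We add two further kinds of bounties:

- Each block $I_j$ has a bounty of weight $1$ on $\{e_i:i\in I_j\}$.
- Each clause has a bounty of weight $\theta$ on the set of sensors $r_{i,b}$ such that setting variable $i$ to $b$ falsifies a literal of the clause.

For an ordering of Red, let $y_i$ be the index $b$ of the earlier sensor $r_{i,b}$. For an ordering of Blue and $i\in I$, let $x_i$ be the index $b$ of the later decoy $d_{i,b}$.

Write $[\cdot]$ for an indicator. The *nominal price* of gadget $i$ is $P_i=1$ for $i\notin I$ and $P_i=1+\varepsilon^2(1+[x_i=y_i])$ for $i\in I$. Define
$$\Phi(x,y)=\sum_{i=1}^pP_i+\theta\sum_{j=1}^5[x_{I_j}=y_{I_j}],\qquad U_0=p+\tfrac32|I|\varepsilon^2+5\theta\,2^{-\ell}.$$
We show that $U^*\le U_0+\theta\delta/8$ for yes-instances and $U^*\ge U_0+\theta\delta/2$ for no-instances.

**Proof of correctness: forward direction.** Suppose that $\Delta(\mu)=0$. Red draws $y\sim\mu$ and orders each gadget as
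$$a_i,\ r_{i,y_i},\ r_{i,1-y_i},\ e_i,\ c_i,\ c_i'.$$
Fix any ordering of Blue. If at most one random decoy of gadget $i$ is present, then the gadget's busy sensors are $r_{i,y_i}$ and possibly $a_i$. Their total price is $1$.

If both are present, the earlier one takes $a_i$, and there are two cases.

- If $f_i$ precedes $d_{i,x_i}$, then $f_i$ takes $r_{i,y_i}$. The decoy $d_{i,x_i}$ takes $e_i$ if $x_i=y_i$, and $r_{i,x_i}$ otherwise.
- If $f_i$ follows $d_{i,x_i}$, then these two decoys take $r_{i,0}$ and $r_{i,1}$.

So the expected price of the busy sensors in gadget $i$ is at most $P_i$. The bounty of block $j$ is collected with probability at most $\theta[x_{I_j}=y_{I_j}]$.

Since $y$ satisfies $\varphi$, a clause bounty can be collected only if both random decoys of some gadget are present. This has probability at most $p\varepsilon^2$. Hence Blue's payoff is at most
$$\Phi(x,y)+\theta Mp\varepsilon^2\le\Phi(x,y)+\theta\delta/8 .$$
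Every block of $y$ is uniform, so $\mathbb E_y\Phi(x,y)=U_0$ for every $x$.

**Proof of correctness: backward direction.** Consider a no-instance. Fix any mixed strategy of Red, and let $\mu$ be the resulting distribution of $y$.

Blue draws $x\in\{0,1\}^I$ as follows. With probability $1/2$, it chooses $x$ uniformly. Otherwise it draws an independent sample from $\mu$ and restricts it to $I$. It orders each gadget with $i\in I$ as $f_i,d_{i,1-x_i},d_{i,x_i}$. Then
$$\Pr[x_i=y_i]\ge\tfrac12,\qquad \Pr[x_{I_j}=y_{I_j}]=2^{-\ell}+\tfrac12\|\mu_j-\mathbf u\|_2^2,$$
and therefore
$$\mathbb E\,\Phi(x,y)\ge U_0+\frac\theta2\sum_{j=1}^5\|\mu_j-\mathbf u\|_2^2. \tag{1}$$

It remains to compare the true payoff with $\Phi$ for an arbitrary ordering $\pi$ of Red. Call gadget $i$ *regular* if $r_{i,y_i}$ is the first neighbor of $f_i$ and, in case $i\in I$, the sensors $a_i,r_{i,1-y_i},e_i,c_i$ appear in this order.

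A regular gadget behaves as in the forward direction with $f_i$ sent first. Its expected price is $P_i$, and $r_{i,y_i}$ is always busy. For $i\in I$, the sensor $e_i$ is busy exactly if both random decoys are present and $x_i=y_i$.

We claim that an irregular gadget has expected price at least $P_i$ for every $x$. Moreover, the expected price is at least $P_i+\varepsilon^2$ for one of the two values of $x_i$, or for every $x$ if $i\notin I$. There are three cases.

1. The first neighbor of $f_i$ is not $r_{i,y_i}$. Then $f_i$ takes a sensor of price $3\ge P_i+\varepsilon^2$.
2. Case 1 does not apply, and $a_i$ is not first among $a_i,r_{i,1-y_i},e_i,c_i$. Whenever $d_{i,1-y_i}$ is the gadget's only present random decoy, it takes a sensor of positive price. The expected price is at least $1+\varepsilon(1-\varepsilon)\ge1+3\varepsilon^2\ge P_i+\varepsilon^2$.
3. Neither case applies. When both random decoys are present, $d_{i,x_i}$ takes the first of $e_i,c_i$ if $x_i=y_i$, and the first of $r_{i,1-y_i},e_i,c_i$ otherwise. These choices have price at least $2$ and $1$, respectively. Both bounds are attained only in a regular gadget, so one of them is exceeded by at least $1$.

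This proves the claim.

Each $x_i$ takes each value with probability at least $1/4$, independently of $\pi$. If some gadget is irregular, the prices alone therefore give Blue at least
$$\mathbb E_x\Phi(x,y)-5\theta+\varepsilon^2/4\ \ge\ \mathbb E_x\Phi(x,y)+\theta,$$
where we used $\theta\le\varepsilon^2/81$. If all gadgets are regular, prices and block bounties give exactly $\mathbb E_x\Phi(x,y)$. Blue then also collects a clause bounty whenever $y$ violates $\varphi$.

In all cases, Blue gets at least $\mathbb E_x\Phi(x,y)+\theta[y\text{ violates }\varphi]$. Averaging over $\pi$ and using (1), Blue's payoff is at least
$$U_0+\theta\Delta(\mu)/2\ge U_0+\theta\delta/2 .$$

**Returning to ESGs.** Apply Lemma 7 with $\kappa=\theta\delta/16$. Yes-instances give $\operatorname{val}(G)\le\eta(U_0+3\theta\delta/16)$, and no-instances give $\operatorname{val}(G)\ge\eta(U_0+7\theta\delta/16)$. All these numbers have polynomial bit length. As EXP is closed under complement, Simultaneous Value is EXP-hard.

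Adding polynomially many isolated sensors preserves the value and makes the gap exceed $2\cdot2^{-N^\alpha}$. This gives the approximation statement. ∎

### 5.4 Strategies and Approximation

**Corollary 9.**

1. *There is a constant $c>0$ such that no deterministic algorithm computes $\operatorname{val}(G)$ in time $O(2^{N^c})$.*
2. *Suppose that in every two-order ESG, Red has a strategy that is within $2^{-N}$ of optimal and is sampled from uniform bits by a circuit of size polynomial in $N$. Then $\mathrm{EXP}=\mathrm{PSPACE}$. The same holds for Blue.*

*Proof.* The first statement follows from Theorem 5 and the time hierarchy theorem. For the second, enumerate all circuits of the given size that output orderings. Compute the guarantee of each by enumerating its random inputs and the opponent's orderings. This takes polynomial space and approximates the value within $2^{-N}$. ∎

A single lottery already forces large supports. Exact methods that add one ordering at a time, such as the double-oracle method, therefore need exponentially many iterations even with free best responses.

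**Proposition 10.** *For every $k\ge1$, there is a two-order ESG with $7k-1$ vertices in which every optimal strategy of either player uses at least $3^k$ orderings.*

*Proof.* Take a lottery with $k$ hexagons and $\Gamma(t)=\emptyset$. By Lemma 6, its value is $3^{-k}$. If Blue uses fewer than $3^k$ orderings, some vector of last indices never occurs. Red plays that vector with the buffers last, and nothing escapes. If Red uses fewer than $3^k$ orderings, one of them has probability above $3^{-k}$. By aligning all hexagons with that ordering, Blue gets more than the value. ∎

Theorem 5 concerns fine precision. At inverse-polynomial additive error, the value can be approximated in $\mathrm{ZPP^{NP}}$ [9], so EXP-hardness there would imply $\mathrm{EXP}=\mathrm{ZPP^{NP}}$. The next result, proved in Appendix B, matches this upper bound up to its use of randomness.

**Theorem 11.** *For every fixed $\alpha>0$, approximating $\operatorname{val}(G)$ within additive error $N^{1-\alpha}$ is $\mathrm{P^{NP}}$-hard.*

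## 6 Conclusion

With unit values and no recharging, the two-order ESG is in P, $\Sigma_2^p$-complete or EXP-complete, depending only on which ordering is revealed. In particular, computing the best guarantee of a randomized priority list for greedy matching on a given graph is provably intractable.

Three questions remain. Our reductions rely on sensors staying busy, so they do not cover constant recharging times. They also use unbounded degrees, whereas Blue's best response is NP-hard already for degree four [2]. Finally, we do not know whether the value can be approximated in polynomial time within $\varepsilon N$ for every fixed $\varepsilon>0$.

## A Additional Material for Section 5.3

*Proof of Lemma 8.* Fix a language in EXP and an input. We encode the computation by polynomials, then by linear constraints on a distribution, and finally by uniform blocks.

**Step 1: polynomials.** For some polynomially bounded $m$, the language is decided by a one-tape machine that runs for $2^m$ steps on a cyclic tape of $2^m$ cells. Tape symbols record the head and its state. At the end, cell $0$ holds a fixed symbol $\mathsf{acc}$ exactly if the input is accepted.

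Identify the symbols with elements of a field $\mathbb F$ of characteristic two, whose size $q$ we fix below. By interpolation, the next content of a cell is a constant-degree polynomial $\Lambda$ in the current contents of that cell and its two neighbors.

Index the cells by $u\in\{0,1\}^m$, least significant bit first. The cyclic successor and predecessor are the polynomial maps
$$u_j^+=u_j+\prod_{i<j}u_i,\qquad u_j^-=u_j+\prod_{i<j}(1+u_i).$$

Let $F_0:\mathbb F^m\to\mathbb F$ be the multilinear extension of the initial tape. It can be evaluated in polynomial time, because all but polynomially many cells are blank.

To simulate one machine step, first replace the current polynomial $F$ by $\Lambda(F(u^-),F(u),F(u^+))$. Then, for $j=1,\dots,m$, replace the current polynomial $F$ by
$$(1-u_j)\,F|_{u_j=0}+u_j\,F|_{u_j=1}.$$
These last operations preserve the values on $\{0,1\}^m$ and do not raise the total degree. They end with the multilinear extension of the next tape.

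We obtain $F_0,\dots,F_J$ with $J=(m+1)2^m$, all of total degree at most some $d=O(m^2)$. The input is accepted exactly if $F_J(0)=\mathsf{acc}$. Choose $q\ge4dJ$, at least the number of symbols, with $\log q$ polynomially bounded. Such a field can be constructed in deterministic polynomial time [15].

For $t\ge1$, the value $F_t(u)$ is computable in polynomial time from $t$, $u$ and the values of $F_{t-1}$ at three efficiently computable points, possibly repeated. Let $\gamma_{t,u}:\mathbb F\to\mathbb F^m$ be the curve of degree at most two that passes through these points at three fixed distinct parameters.

For a univariate polynomial $R$ of degree at most $2d$, let $\operatorname{claim}(t,u,R)$ be the result of this computation when it uses the values of $R$ at those parameters. The polynomial $R^*_{t,u}=F_{t-1}\circ\gamma_{t,u}$ gives the correct claim $F_t(u)$. For $t=0$, define $\operatorname{claim}(0,u,R)=F_0(u)$.

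**Step 2: linear constraints.** Let $V=\{0,\dots,J\}\times\mathbb F^m$. Consider a distribution on pairs $(v,R)$ with $v\in V$ and $\deg R\le2d$. Impose the following constraints.

- **(C1)** $\Pr[v=v_1]=\Pr[v=v_2]$ for all $v_1,v_2\in V$.
- **(C2)** For all $(t,u)\in V$ with $t\ge1$ and all $\lambda,b\in\mathbb F$,
$$\Pr[v=(t,u),\,R(\lambda)=b]=\Pr[v=(t-1,\gamma_{t,u}(\lambda)),\,\operatorname{claim}(v,R)=b].$$
- **(C3)** $\Pr[v=(J,0),\,\operatorname{claim}(v,R)\ne\mathsf{acc}]=0$.

If the input is accepted, all constraints hold when $v$ is uniform and $R=R_v^*$, with $R=0$ for $t=0$.

Suppose instead that the input is rejected and that every constraint holds up to error $\beta$. Define
$$E_t=\max_u\ \Pr[v=(t,u),\,\operatorname{claim}(v,R)\ne F_t(u)],$$
so that $E_0=0$. Fix $(t,u)$ with $t\ge1$. For each $\lambda$, summing (C2) over $b\ne R^*_{t,u}(\lambda)$ gives
$$\Pr[v=(t,u),\,R(\lambda)\ne R^*_{t,u}(\lambda)]\le E_{t-1}+q\beta .$$

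A wrong claim implies $R\ne R^*_{t,u}$, and then the two polynomials agree on at most $2d$ points. Averaging over $\lambda$ yields
$$\Bigl(1-\frac1{2J}\Bigr)E_t\le E_{t-1}+q\beta .$$
Since $(1-\frac1{2J})^J\ge\frac12$, it follows that $E_J\le2Jq\beta$.

As $F_J(0)\ne\mathsf{acc}$, constraint (C3) gives $\Pr[v=(J,0)]\le\beta+2Jq\beta$. By (C1), every element of $V$ then has probability at most $4Jq\beta$. Thus $1\le4Jq|V|\beta$, which is false for $\beta=1/(8Jq|V|)$. We fix this value of $\beta$, which has polynomial bit length.

Encode the pairs $(v,R)$ by strings $\omega\in\{0,1\}^s$ and the constraints by strings $c\in\{0,1\}^s$, using efficiently computable surjections. Here $s\ge2$ is polynomially bounded. Each constraint compares the probabilities of two efficiently recognizable events, one of which is empty in (C3). We thus have a polynomial-time function $A(c,\omega)\in\{-1,0,1\}$ with the following properties.

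- If the input is accepted, some distribution of $\omega$ has $\mathbb E A(c,\omega)=0$ for all $c$.
- If it is rejected, every distribution of $\omega$ has $|\mathbb E A(c,\omega)|>\beta$ for some $c$.

**Step 3: uniform blocks.** Let $\ell=2s$ and $L=2^\ell$. For $w=(c,\omega)$, define four strings of length $\ell$, with padding where necessary:
$$g_1(w)=(c,\omega),\qquad h_1(w)=(c+1\bmod 2^s,\ \omega),$$
$$g_2(w)=(c,A(c,\omega)),\qquad h_2(w)=(c,-A(c,\omega)).$$

The five blocks are called $Z,X_1,X_1',X_2,X_2'$. We impose the following condition on them.

- If $Z\ne0$, then $X_j=X_j'$ for $j=1,2$.
- If $Z=0$, then, with $w=X_1$, we have $X_j=g_j(w)$ and $X_j'=h_j(w)$ for $j=1,2$.

This condition can be checked in polynomial time. The Cook–Levin construction gives a CNF formula $\varphi$ with auxiliary variables whose satisfying assignments project onto exactly the tuples that meet it. Set $\xi=\beta/(8L^3)$ and $\delta=\xi^2$.

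*Forward direction.* Suppose that the input is accepted. Draw $\omega$ from the distribution of Step 2, and draw $c$ and $Z$ uniformly, all independently. Then $g_j(w)$ and $h_j(w)$ have the same distribution for $j=1,2$.

Set $X_j=g_j(w)\oplus Z$. Set $X_j'=h_j(w)$ if $Z=0$, and $X_j'=X_j$ otherwise. The condition holds, $X_j$ is uniform, and $X_j'$ has the same distribution as $X_j$. Filling in the auxiliary variables gives a distribution with $\Delta=0$.

*Backward direction.* Suppose that $\Delta(\mu)<\xi^2$. Then $\varphi$ fails with probability at most $\xi$, and every value of every block has probability within $\xi$ of $1/L$. The event $\mathcal E$ that $\varphi$ holds and $Z=0$ has probability at least $1/L-2\xi\ge1/(2L)$.

For every string $b$, we have $|\Pr[X_j=b]-\Pr[X_j'=b]|\le2\xi$. Satisfying assignments with $Z\ne0$ contribute equally to both terms. Violating assignments contribute at most $\xi$ to their difference. Hence, with $w=X_1$,
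$$\bigl|\Pr[g_j(w)=b\mid\mathcal E]-\Pr[h_j(w)=b\mid\mathcal E]\bigr|\le6L\xi=:\zeta. \tag{2}$$

Let $\rho(c,\omega)$ be the distribution of $w$ given $\mathcal E$, and let $z(\omega)=\sum_c\rho(c,\omega)$. For $j=1$, (2) says that $|\rho(c,\omega)-\rho(c-1,\omega)|\le\zeta$. Therefore $|z(\omega)-2^s\rho(c,\omega)|\le2^{2s}\zeta$. For $j=2$ and $b=(c,1)$, it says that $|\sum_\omega\rho(c,\omega)A(c,\omega)|\le\zeta$.

Together, for every $c$,
$$\Bigl|\sum_\omega z(\omega)A(c,\omega)\Bigr|\le(2^s+2^{3s})\zeta\le L^2\zeta=6L^3\xi<\beta .$$
By Step 2, the input is accepted. ∎

## B Additional Material for Section 5.4

*Proof of Theorem 11.* Given a satisfiable formula $\psi$ on $m$ variables, it is $\mathrm{P^{NP}}$-complete to decide whether its lexicographically largest satisfying assignment $z^*$ has $z_m^*=1$ [20]. We use the standard idea of letting two players compete to name $z^*$, and we compare their answers by polynomial fingerprints.

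**A game of short conjunctions.** Choose a prime $q$ with $4m^2\le q\le8m^2$. For $1\le i\le m$ and $\lambda\in\mathbb F_q$, let $h_{i,\lambda}(z)=\sum_{j<i}z_j\lambda^j$. Define
$$C(z,z')=\bigl|\{(i,\lambda):z_i=1,\ z_i'=0,\ h_{i,\lambda}(z)=h_{i,\lambda}(z')\}\bigr|.$$
If $z>z'$ lexicographically, the first differing position gives $C\ge q$. If $z\le z'$, then every $i$ with $z_i=1$ and $z_i'=0$ is preceded by different prefixes. Their fingerprints agree for at most $m$ values of $\lambda$, so $C\le m^2$.

Let $\varphi$ be a 3-CNF formula with $M$ clauses whose satisfying assignments consist of a solution $z$ of $\psi$, all indicator bits $[h_{i,\lambda}(z)=b]$, and auxiliary bits. Blue chooses an assignment $x$ to the variables of $\varphi$, containing $z$. Red chooses an assignment $y$ to a separate copy, containing $z'$.

Using the indicator bits, write $C(z,z')+qz_m'$ as a sum $Q_0(x,y)$ of $M_0=mq^2+q$ conjunctions, each of at most four literals. Blue's payoff is
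$$Q=Q_0+M_0\bigl(\#\text{clauses satisfied by }x+\#\text{clauses violated by }y\bigr).$$
A clause is a sum of at most seven mutually exclusive conjunctions. Thus $Q$ is a sum of polynomially many, say $H_0$, conjunctions of at most four literals.

If $z_m^*=1$, Blue guarantees $M_0M+q$ by correctly encoding $z^*$. Indeed, Red then violates a clause, names a smaller solution, or names $z^*$.

If $z_m^*=0$, Red holds Blue to $M_0M+m^2$ by correctly encoding $z^*$. Indeed, Blue either names a solution $z\le z^*$ or loses at least $M_0\ge Q_0$ by violating a clause. The two bounds differ by $q-m^2\ge3$.

**Construction.** We use the gadgets and prices of Theorem 5 with $\varepsilon=1/9$. A variable of Red has only the decoy $f_i$. A variable of Blue has only the decoys $d_{i,0}$ and $d_{i,1}$. As before, orderings determine assignments $x$ and $y$.

Let $\theta$ be the largest power of $1/3$ with $\theta\le\varepsilon^8/H_0$. For each conjunction of $Q$, place a bounty on the set of sensors $r_{i,b}$ such that the conjunction requires variable $i$ to equal $b$. Its weight is $\theta\varepsilon^{-2j}\le1$, where $j$ is the number of Blue's variables in the conjunction.

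The nominal price is $1$ for a gadget of Red and $\varepsilon^2$ for a gadget of Blue. Let $U_1$ be the sum of the nominal prices. We claim that the bounty game has value $U_1+\theta\operatorname{val}(Q)$.

**Proof of correctness.** Suppose that Red orders each gadget by increasing price and breaks ties so as to encode $y$. In a gadget of Red, only $r_{i,y_i}$ becomes busy. In a gadget of Blue, the only sensor of positive price that can become busy is $r_{i,x_i}$. It does so exactly if both decoys are present. The payoff is therefore $U_1+\theta Q(x,y)$ against every ordering of Blue.

Now let Red's ordering be arbitrary. In a gadget of Red, either $f_i$ takes $r_{i,y_i}$ or the price is $3$. In a gadget of Blue, if $a_i$ is not the first neighbor of both decoys, the expected price is at least $\varepsilon(1-\varepsilon)\ge2\varepsilon^2$. Otherwise, when both decoys are present, $d_{i,x_i}$ takes either $r_{i,x_i}$ or a sensor of price at least $2$.

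Thus each gadget either behaves as in the previous case or exceeds its nominal price by at least $\varepsilon^2\ge\theta H_0$. The payoff is always at least $U_1+\theta Q(x,y)$, which proves the claim.

**Amplification.** Apply Lemma 7 with $\kappa=\theta$. We obtain an ESG with $N_0$ vertices in which the two cases are separated by a gap of at least $\eta\theta$. This gap is inverse polynomial.

The disjoint union of $k$ copies has $k$ times the value, since either player can play optimally in every copy. We may assume $\alpha<1$. For a polynomially bounded $k$ with $k^\alpha>2N_0/(\eta\theta)$, the gap $k\eta\theta$ exceeds $2(kN_0)^{1-\alpha}$. An approximation within $N^{1-\alpha}$ therefore determines $z_m^*$. ∎
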